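# Generalization of Vector-Valued Kernel Interpolation: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that approximate solution maps of differential equations have one output per grid node, so a generalization bound for them should depend only weakly on the number $n$ of outputs. The main theorem of Li, Fan, and Ying on Multi-Level Fine-Tuning asserts a bound in the Neural Tangent Kernel regime that does not depend on $n$ at all. We show that this theorem is false as stated. We then prove that it becomes true when its kernel constant $R$ is multiplied by $\sqrt{9+2\log n}$, and that no factor of order $o(\sqrt{\log n})$ suffices. The proof is short and self-contained. It uses no Rademacher complexity, contraction inequality, bounded-differences inequality, or union bound over radii. It also removes the norm of the target from the bound, and improves the confidence term from order $M^{-1/2}$ to order $M^{-1}$ for $M$ samples.

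## 1. Introduction

### 1.1. Background

#### 1.1.1. Fine-tuning as kernel interpolation

Multi-Level Fine-Tuning [9] fits a single network to numerical solvers $f_1,\dots,f_L$ on successively finer grids. At level $l$, training moves the network from $\hat f_{l-1}$ to $\hat f_l$. Li, Fan, and Ying analyze this step in the Neural Tangent Kernel (NTK) regime [8], which amounts to the following setting.

Let $\Theta(v,v')\in\mathbb R^{n\times n}$ be a measurable kernel with reproducing kernel Hilbert space $\mathcal H$. Fix the earlier levels and put $h=f_l-\hat f_{l-1}\in\mathcal H$. Draw $v_1,\dots,v_M$ independently from a distribution $\mathcal D$. The increment $\hat h=\hat f_l-\hat f_{l-1}$ is the orthogonal projection of $h$ onto the span of the columns of $\Theta(\cdot,v_1),\dots,\Theta(\cdot,v_M)$. Equivalently, it is the element of least norm that agrees with $h$ at the samples.

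For a cutoff $B>0$, write

$$
g=\mathrm E_{v\sim\mathcal D}\big(\|h(v)-\hat h(v)\|_2\wedge B\big),\qquad D=\|\hat h\|_{\mathcal H}.
$$

Since $h-\hat h=f_l-\hat f_l$, the quantity $g$ is the truncated generalization error. If the Gram matrix $\mathbf G$ is invertible and $\mathbf h$ stacks the values $h(v_m)$, then $D^2=\mathbf h^{\mathsf T}\mathbf G^{-1}\mathbf h$, which is the form used in [9].

The only quantitative assumption is a bound on the spectral norm: for some $R>0$,

$$
\|\Theta(v,v)\|_2\le R^2\quad\text{on the support of }\mathcal D. \tag{1.1}
$$

By the reproducing property, this says that $\|w(v)\|_2\le R\|w\|_{\mathcal H}$ for all $w\in\mathcal H$ and all such $v$.

#### 1.1.2. The stated bound and its correction

Suppose $h\neq0$ and let $K=\lceil\|h\|_{\mathcal H}/B\rceil$. Theorem 3.5 of [9] asserts that, under (1.1), with probability at least $1-\delta$,

$$
g\le\frac{2RD}{\sqrt M}+\frac{2BR}{\sqrt M}+3B\sqrt{\frac{\log(K/\delta)}{2M}}. \tag{1.2}
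$$

**This statement is false in general**, so it has no proof as printed. We prove instead that, with probability at least $1-\delta$,

$$
g\le\frac{2\kappa RD}{\sqrt M}+\frac{16B\log(3/\delta)}{5M},\qquad \kappa=\sqrt{9+2\log n}. \tag{1.3}
$$

From this we deduce (1.2) with $\kappa R$ in place of $R$, with no additional hypothesis.

The order of $\kappa$ is optimal, but its numerical constants are not. For $n=1$ the classical scalar argument [4, 6] is valid and gives the leading constant $2$, whereas (1.3) gives $6$.

### 1.2. Related work

The argument in [9] follows Bartlett and Mendelson [6] and Arora et al. [4]. It combines a Rademacher generalization bound, a contraction step, an estimate for kernel balls, and a union bound over their radii. The closest valid result we know is Maurer's vector contraction inequality [11]. For matrix-valued kernels, it repairs the complexity estimate at the price of replacing $R^2$ by $2\sup_v\operatorname{tr}\Theta(v,v)$, which can be as large as $2nR^2$. Maurer also refutes a contraction inequality that uses only one sign per sample. In comparison, our bound keeps the spectral norm, and our counterexample concerns the error of the interpolant itself.

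Shalev-Shwartz et al. [14] made empirical risk minimization fail by exploiting a coordinate that no sample observes. Our counterexample uses their device, and adds one linear constraint that draws the minimum-norm interpolant into that coordinate. Later failures of empirical risk minimization appear in [7, 10, 13]. In particular, Schliserman and Koren [13] show that general convex Lipschitz losses require a factor $\sqrt n$, up to logarithms. Logarithmic dependence on $n$ is known under Lipschitz conditions in the maximum norm [12], but in that norm the Euclidean loss has Lipschitz constant $\sqrt n$.

The ingredients of our proof are classical. Theorem 3.1 is a variant of the trace-exponential method behind matrix Chernoff bounds [2, 15], and its convexity step is Peierls' inequality. It is close in spirit to Aaronson's Occam's razor for quantum states [1]. The Gaussian features are the coherent states of [5], and the double sample is due to Vapnik and Chervonenkis [16]. We know of no earlier work that combines them in this way or obtains (1.3).

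### 1.3. Contribution

1. We disprove (1.2) for the NTK of an explicit network, and locate the error in its proof (Section 2).
2. We give an elementary proof of (1.3), which restores (1.2) up to a factor of optimal order (Sections 3.1–3.3).
3. We show that no dependence on $n$ is needed for fully connected networks (Section 3.4).

## 2. Counterexample

We first give a kernel for which the interpolant can be computed by hand. We then pass to a strictly positive definite NTK, as the standing assumptions of [9] require.

### 2.1. An unseen coordinate

Let $p=2^M$, and let the input $a$ be uniform on $\{0,1\}^p$. For $x=(x_0,\dots,x_p)$, define

$$
A_ax=\Big(\frac{x_0+\dots+x_p}{\sqrt{p+1}},\ a_1x_1,\ \dots,\ a_px_p\Big).
$$

Then $\|A_a\|_2^2\le2$. The space of the kernel $A_aA_{a'}^{\mathsf T}$ consists of the functions $a\mapsto A_ax$, with norm $\|x\|_2$. Take $h(a)=A_ae_0$, where $e_0,\dots,e_p$ is the standard basis.

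Call an index $j\ge1$ *seen* if $a_j=1$ in some sample. A vector $x$ fits the data exactly when $\sum_jx_j=1$ and $x_j=0$ for every seen $j$. The indices are unseen independently, each with probability $1/p$. Hence exactly one index $j$ is unseen with probability $(1-1/p)^{p-1}\ge1/\mathrm e$.

On this event the solution of least norm is $x=(e_0+e_j)/2$. Its error at a new input $a$ is $a_j/2$. For $B=1$ we obtain

$$
g=\tfrac14, \tag{2.1}
$$

although the right-hand side of (1.2) with $\delta=1/3$ is $O(M^{-1/2})$.

### 2.2. Failure in the Neural Tangent Kernel regime

A linear convolutional network realizes this example, and a small ReLU branch makes its kernel strictly positive definite. The construction and the proof are in Section SM2.

**Theorem 2.1.** *For every $M\ge4$, there are a network with input and output dimension $n=(2^M+1)^2$, a uniform distribution on a finite input set $\mathcal V$, and a function $h$ with the following properties. The infinite-width NTK is strictly positive definite on $\mathcal V$, (1.1) holds with $R=2$, and $0<\|h\|_{\mathcal H}\le1$. With probability greater than $1/3$, the samples are distinct and $g>1/5$ for $B=1$.*

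Here $\mathcal H$ contains every function on $\mathcal V$, so the assumptions $\hat f_0,f_l\in\mathcal H$ of [9] hold. Distinct samples make $\mathbf G$ invertible.

Take $\delta=1/3$, and replace $R$ by $cR$ in (1.2). Since $D\le1$ and $K=1$, the right-hand side is at most $(8c+3)/\sqrt M$. Thus (1.2) itself fails for $M>3025$. Moreover $\log n\le2M$, so any valid factor $c$ must satisfy

$$
8c+3\ge\tfrac15\sqrt{(\log n)/2}
$$

for these values of $n$. This rules out $c=o(\sqrt{\log n})$.

The example has a very large output dimension. It does not show that (1.2) fails for the particular networks tested in [9].

### 2.3. The contraction step

Theorem 3.4 of [9] bounds the empirical Rademacher complexity of the loss class of a unit ball by $R/\sqrt M$. The kernel of Section 2.1 contradicts this directly. Choose the samples so that the $p$ coordinates display all $2^M$ binary patterns, center the ball at the target, and take $B=1$. The perturbation $x=(e_j-e_0)/\sqrt2$ has loss $a_j/\sqrt2$. Choosing $j$ to match the positive Rademacher signs gives complexity at least $1/(2\sqrt2)$ for every $M$.

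The proof in [9] replaces each norm by an inner product with a unit vector $\nu_m$, which may depend on all signs other than $\sigma_m$. It then treats the vectors $\sigma_m\nu_m$ as uncorrelated. They need not be: the choice $\nu_m=\prod_{j\ne m}\sigma_j$ makes them all equal.

## 3. Analysis

Each sample confines $\hat h$ to an affine subspace, and the error at a new input is at most $R$ times the distance to a new such subspace. Gaussian features turn the affine subspaces into linear ones. They also turn a bounded function of the distance into a quadratic form. The problem thereby reduces to an inequality for random projections. The theorems of this section are proved in Section SM1.

### 3.1. Random projections

A vector fixed by many independent projections is nearly fixed by fresh copies of them, unless it is expensive according to a prior cost $q$.

**Theorem 3.1.** *Let $P_1,\dots,P_M$ be independent random orthogonal projections of a real Hilbert space, each taking finitely many values. Define the deterministic quadratic forms $\tau_m(x)=\mathrm E\|x-P_mx\|^2$. Let $q$ be a quadratic form on a finite-dimensional subspace $F$, with $\sum_j\mathrm e^{-q(e_j)}\le2$ for every orthonormal basis $(e_j)$ of $F$. If $u\in F$ is a random unit vector with $P_mu=u$ for all $m$, then*

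$$
\mathrm E\exp\Big(\sum_{m=1}^M\tau_m(u)-q(u)\Big)\le2.
$$

### 3.2. Gaussian features

Let $d=2Mn$. In multi-index notation, define $\varphi:\mathbb R^d\to\ell^2(\mathbb N_0^d)$ by

$$
\varphi(x)_\alpha=\mathrm e^{-\|x\|^2/2}\frac{x^\alpha}{\sqrt{\alpha!}},\qquad\text{so that}\qquad\langle\varphi(x),\varphi(y)\rangle=\mathrm e^{-\|x-y\|^2/2}.
$$

For an affine subspace $V$, let $P_V$ be the orthogonal projection onto the closed span of $\varphi(V)$. We charge each coordinate according to its degree:

$$
q(u)=\sum_\alpha\psi(|\alpha|)\,u_\alpha^2,\qquad\psi(s)=s\log\big(2\mathrm e(1+d/s)\big),\qquad\psi(0)=0.
$$

**Theorem 3.2.** *The following hold.*

*(a) $\|\varphi(x)-P_V\varphi(x)\|^2=1-\mathrm e^{-\operatorname{dist}(x,V)^2}$.*

*(b) $q(\varphi(x))\le\psi(\|x\|^2)$.*

*(c) $\sum_j\mathrm e^{-q(e_j)}\le2$ for every orthonormal family $(e_j)$ on which $q$ is finite.*

### 3.3. Generalization of the interpolant

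For a scale $t>0$, consider the bounded loss and its risk

$$
\ell_t(w,v)=1-\exp\big(-\|h(v)-w(v)\|_2^2/t^2\big),\qquad L_t=\mathrm E_{v\sim\mathcal D}\,\ell_t(\hat h,v).
$$

The kernel columns of a double sample span at most $d$ dimensions. Applying the two preceding theorems in that span controls $L_t$.

**Theorem 3.3.** *Under (1.1), for every $t>0$,*

$$
\mathrm E\exp\Big(\frac M2L_t-\psi\big(R^2D^2/t^2\big)\Big)\le2.
$$

Integrating over $t$ gives the main result.

**Theorem 3.4.** *Assume (1.1), and let $B>0$, $0<\delta<1$, and $\kappa=\sqrt{9+2\log n}$.*

*(a) With probability at least $1-\delta$,*

$$
g\le\frac{2\kappa RD}{\sqrt M}+\frac{16B\log(3/\delta)}{5M}.
$$

*(b) If $h\ne0$, then with probability at least $1-\delta$, inequality (1.2) holds with $\kappa R$ in place of $R$.*

### 3.4. Fully connected networks

The infinite-width NTK of a fully connected network is a scalar kernel times the identity [8]. In this case a random linear functional reduces the problem to $n=1$.

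**Theorem 3.5.** *Assume (1.1) and $\Theta(v,v')=k(v,v')I_n$. With probability at least $1-\delta$,*

$$
g\le\frac{10RD}{\sqrt M}+\frac{16B\log(3/\delta)}{3M}.
$$

## 4. Conclusion

A spectral-norm bound on a matrix-valued kernel does not give a dimension-free generalization bound for interpolation. In the worst case, the necessary and sufficient extra factor has order $\sqrt{\log n}$. For the grids used in [9], where $n\le6400$, our factor is below $5.2$. It does not depend on the sample sizes, so the form of the *a posteriori* estimator in [9] is unaffected. We have not determined the best numerical constant, or whether the full factor is needed when $M\gg\log n$.

## SM1. Proofs of theorems

**Proof of Theorem 3.1.** Let $F_m$ consist of the vectors in $F$ fixed by $P_1,\dots,P_m$, and put $Q_m=\tau_1+\dots+\tau_m-q$. Let $Z_m$ be the maximum of $\sum_k\mathrm e^{Q_m(u_k)}$ over orthonormal bases $(u_k)$ of $F_m$. Then $Z_0\le2$ and $\mathrm e^{Q_M(u)}\le Z_M$, so it suffices to prove $\mathrm EZ_m\le\mathrm EZ_{m-1}$.

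Condition on $P_1,\dots,P_{m-1}$, and choose an orthonormal basis $(e_j)$ of $F_{m-1}$ that diagonalizes $Q_m$ on that space. This basis does not depend on $P_m$. For a maximizing basis $(u_k)$ of $F_m$, the inequalities of Jensen and Bessel give

$$
Z_m=\sum_k\exp\Big(\sum_j\langle u_k,e_j\rangle^2Q_m(e_j)\Big)\le\sum_{j,k}\langle u_k,e_j\rangle^2\,\mathrm e^{Q_m(e_j)}\le\sum_j\|P_me_j\|^2\,\mathrm e^{Q_m(e_j)}.
$$

Now $\mathrm E\|P_me_j\|^2=1-\tau_m(e_j)\le\mathrm e^{-\tau_m(e_j)}$. Hence the conditional mean of $Z_m$ is at most $\sum_j\mathrm e^{Q_{m-1}(e_j)}\le Z_{m-1}$. ∎

**Proof of Theorem 3.2.** (a) Let $x'$ be the point of $V$ nearest to $x$. By Pythagoras' theorem, $\varphi(x)-\mathrm e^{-\|x-x'\|^2/2}\varphi(x')$ is orthogonal to $\varphi(y)$ for every $y\in V$. So $P_V\varphi(x)=\mathrm e^{-\|x-x'\|^2/2}\varphi(x')$. The claim follows because the features are unit vectors.

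(b) Under the probability weights $\varphi(x)_\alpha^2$, the $\alpha_i$ are Poisson variables with means $x_i^2$. Thus $|\alpha|$ has mean $\|x\|^2$. Since $\psi''(s)=-d^2/(s(s+d)^2)<0$, Jensen's inequality gives the claim.

(c) For $k\ge1$, the number of multi-indices of degree $k$ is

$$
\binom{d+k-1}{k}\le\big(\mathrm e(1+d/k)\big)^k=2^{-k}\mathrm e^{\psi(k)}.
$$

By the inequalities of Jensen and Bessel,

$$
\sum_j\mathrm e^{-q(e_j)}\le\sum_{j,\alpha}(e_j)_\alpha^2\,\mathrm e^{-\psi(|\alpha|)}\le\sum_\alpha\mathrm e^{-\psi(|\alpha|)}\le\sum_{k\ge0}2^{-k}=2.\qquad∎
$$

**Proof of Theorem 3.3.** Draw $2M$ independent points $v_m^0,v_m^1$ from $\mathcal D$, and an independent uniform $\sigma\in\{0,1\}^M$. Let $\hat h_\sigma$ be the interpolant for the samples $v_m^{\sigma_m}$, and put $x_\sigma=(R/t)\hat h_\sigma$. The unused points are fresh samples. By Jensen's inequality, the expectation in the theorem is therefore at most

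$$
\mathrm E\exp\Big(\frac12\sum_m\ell_t\big(\hat h_\sigma,v_m^{1-\sigma_m}\big)-\psi\big(\|x_\sigma\|^2\big)\Big). \tag{SM1.1}
$$

Condition on the $2M$ points. The columns of the $\Theta(\cdot,v_m^i)$ span a space $\mathcal S$ of dimension at most $d$, which contains every $\hat h_\sigma$. Embed $\mathcal S$ isometrically in $\mathbb R^d$, and define the affine subspaces

$$
V_m^i=\big\{(R/t)w:\ w\in\mathcal S,\ w(v_m^i)=h(v_m^i)\big\}.
$$

Then $x_\sigma\in V_m^{\sigma_m}$, and (1.1) gives

$$
\operatorname{dist}(x_\sigma,V_m^i)\ge\|h(v_m^i)-\hat h_\sigma(v_m^i)\|_2/t.
$$

Apply Theorem 3.1 with $P_m=P_{V_m^{\sigma_m}}$, with $u=\varphi(x_\sigma)$, and with $F$ the span of all possible values of $u$. By Theorem 3.2(b) and (c), $q$ is finite on $F$ and satisfies the hypothesis. By Theorem 3.2(a) and (b),

$$
\tau_m(u)=\frac12\sum_{i=0}^1\Big(1-\mathrm e^{-\operatorname{dist}(x_\sigma,V_m^i)^2}\Big)\ge\frac12\ell_t\big(\hat h_\sigma,v_m^{1-\sigma_m}\big),\qquad q(u)\le\psi(\|x_\sigma\|^2).
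$$

Hence (SM1.1) is at most $2$. ∎

**Proof of Theorem 3.4.** (a) Let $Y_t$ be the positive part of the exponent in Theorem 3.3, so that $\mathrm E\,\mathrm e^{Y_t}\le3$. By Jensen's inequality, the average $Y=\frac1{2B}\int_0^{2B}Y_t\,dt$ also satisfies $\mathrm E\,\mathrm e^Y\le3$.

For $0\le r\le B$, the identity $\int_0^\infty(1-\mathrm e^{-r^2/t^2})\,dt=\sqrt\pi\,r$ gives

$$
\int_0^{2B}\big(1-\mathrm e^{-r^2/t^2}\big)\,dt\ge\sqrt\pi\,r-\frac{r^2}{2B}\ge\frac54r.
$$

Apply this with $r=\|h(v)-\hat h(v)\|_2\wedge B$ and average over $v$. Put $t_0=\kappa RD/\sqrt M$. Use $L_t\le1$ below $t_0$, and the definition of $Y_t$ above $t_0$, to obtain

$$
\frac54g\le\int_0^{2B}L_t\,dt\le t_0+\frac2M\int_{t_0}^\infty\psi\big(R^2D^2/t^2\big)\,dt+\frac{4BY}M.
$$

The middle term on the right vanishes if $D=0$. Otherwise, substituting $t=t_0z$ turns it into

$$
\frac{2t_0}{\kappa^2}\int_1^\infty\frac{1+\log(2+4n\kappa^2z^2)}{z^2}\,dz\le\frac{2t_0}{\kappa^2}\big(3+\log n+\log(2+4\kappa^2)\big)\le\frac32t_0.
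$$

The last step uses $\log n=(\kappa^2-9)/2$ and $\log(2+4s)\le\frac32+\frac s4$ for $s\ge9$. Therefore

$$
g\le\frac{2\kappa RD}{\sqrt M}+\frac{16BY}{5M},\qquad\mathrm E\,\mathrm e^Y\le3. \tag{SM1.2}
$$

By Markov's inequality, $Y\le\log(3/\delta)$ with probability at least $1-\delta$.

(b) It remains to compare constants. The error at any point of the support is at most $R\|h-\hat h\|_{\mathcal H}\le R\|h\|_{\mathcal H}\le RKB$. Lowering the cutoff to $B'=B\min(1,RK)$ therefore leaves $g$ unchanged. Put $\lambda=\frac{16}5\log(3/\delta)$. Part (a), together with $g\le B'$ and $\min(1,s)\le\sqrt s$, gives

$$
g\le\frac{2\kappa RD}{\sqrt M}+B'\sqrt{\lambda/M}.
$$

If $\lambda\le\frac92\log(K/\delta)$, the last term is at most $3B\sqrt{\log(K/\delta)/(2M)}$.

Otherwise $4.5\log K+1.3\log(1/\delta)<3.2\log3$. This forces either $K=1$ and $\lambda<13$, or $K=2$ and $\lambda<5$. In both cases $K^2\lambda\le36\le4\kappa^2$, so the last term is at most $2\kappa BR/\sqrt M$. ∎

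**Proof of Theorem 3.5.** For each $\xi\in\mathbb R^n$, the function $\xi^{\mathsf T}\hat h$ is the interpolant of $\xi^{\mathsf T}h$ for the scalar kernel $k$. Apply (SM1.2) to it, with $\kappa=3$ and remainder $Y_\xi$, and average over a standard Gaussian $\xi$. We have $\mathrm E_\xi\|\xi^{\mathsf T}\hat h\|^2=D^2$ and

$$
\mathrm E_\xi\big(|\xi^{\mathsf T}y|\wedge B\big)\ge\mathrm E(|\xi_1|\wedge1)\,(\|y\|_2\wedge B)\ge\tfrac35(\|y\|_2\wedge B).
$$

Thus $\frac35g\le6RD/\sqrt M+16B\bar Y/(5M)$, where $\bar Y=\mathrm E_\xi Y_\xi$. Jensen's inequality gives $\mathrm E\,\mathrm e^{\bar Y}\le3$, and Markov's inequality completes the proof. ∎

## SM2. Model specification

Let $s=2^M+1$ and $n=s^2$. View inputs and outputs as $s\times s$ matrices, and take $\mathcal V=\{v_a=\sqrt{s/2}\,A_a:\ a\in\{0,1\}^p\}$. Consider the network of width $C$

$$
f(v)=\frac{vW_1W_2}{\sqrt{sC}}+\frac{\gamma}{\sqrt C}\,W_4\operatorname{ReLU}\Big(\frac{W_3\operatorname{vec}v}{\sqrt n}+b\Big),
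$$

where the second term is reshaped to $s\times s$. The matrices $W_1,\dots,W_4$ have sizes $s\times C$, $C\times s$, $C\times n$, and $n\times C$. All weights and biases are trainable and have unit Gaussian initialization. The first branch is a linear convolutional network with window size one, and $\gamma>0$ is a fixed scale.

**Proof of Theorem 2.1.** As $C\to\infty$, both $W_1W_1^{\mathsf T}/C$ and $W_2^{\mathsf T}W_2/C$ tend to $I_s$. The infinite-width NTK is therefore

$$
\Theta=\Theta_0+\gamma^2\Theta_1,\qquad\Theta_0(v_a,v_{a'})=\tfrac2s\,v_av_{a'}^{\mathsf T}\otimes I_s=A_aA_{a'}^{\mathsf T}\otimes I_s,
$$

where $\Theta_1$ is the NTK of the unscaled ReLU branch.

The contribution of $W_4$ to $\Theta_1$ is $I_n$ times the Gram kernel, under Gaussian measure, of the functions

$$
(\omega,\beta)\mapsto\operatorname{ReLU}\big(\omega^{\mathsf T}\operatorname{vec}v/\sqrt n+\beta\big).
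$$

For distinct $v$, these continuous functions have their kinks on distinct hyperplanes, so they are linearly independent. Hence $\Theta$ is strictly positive definite.

The space of $\Theta_0$ consists of the functions $v_a\mapsto A_aX$, normed by the Frobenius norm of $X$. Take $h(v_a)=A_ae_0e_0^{\mathsf T}$. The columns of $X$ decouple, so the $\Theta_0$-interpolant $\hat h_0$ is the one computed in Section 2.1, padded with zero columns.

Let $\|\cdot\|_0$ and $\|\cdot\|_1$ be the norms induced by $\Theta_0$ and $\Theta_1$. The formula for a sum of kernels [3] states that

$$
\|w\|_{\mathcal H}^2=\min\big\{\|w_0\|_0^2+\|w_1\|_1^2:\ w=w_0+\gamma w_1\big\}.
$$

In particular $0<\|h\|_{\mathcal H}\le1$.

Fix the samples, and let $\hat h=w_0+\gamma w_1$ be a minimizing decomposition. Since $\hat h_0$ also fits the data,

$$
\|w_0\|_0^2+\|w_1\|_1^2=\|\hat h\|_{\mathcal H}^2\le\|\hat h_0\|_0^2.
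$$

As $\gamma\to0$, it follows that $\gamma w_1\to0$. Every limit point of $w_0$ then fits the data and has norm at most $\|\hat h_0\|_0$, so it equals $\hat h_0$. The spaces are finite-dimensional, and hence $\hat h\to\hat h_0$.

There are finitely many possible samples. By (2.1), a single sufficiently small $\gamma$ therefore gives $g>1/5$ whenever exactly one index is unseen. For small $\gamma$ we also have $\|\Theta(v,v)\|_2\le4$ on $\mathcal V$. Finally, the probability that exactly one index is unseen and the samples are distinct is at least $1/\mathrm e-\binom M2 2^{-p}$, which exceeds $1/3$ for $M\ge4$. ∎

The target can also be chosen independently of the initialization. Take $f_1=\rho h$ and $B=\rho$. Dividing (1.2) by $\rho$ reduces it to the case of cutoff $1$ and target difference $h-\hat f_0/\rho$, which tends to $h$ as $\rho\to\infty$. For each $\hat f_0$ and all large $\rho$ we have $K\le2$, and the violation for $M>3025$ persists.
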